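\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{The Price of Secant Information: Optimal Gradient Complexity of Nash Equilibria in Games with Low-Rank Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank symplectic methods try to correct the rotation of a differentiable game using gradient differences alone. We determine how much any such method can achieve. Consider strongly monotone games with condition number $\kappa$ whose game Hessian has its antisymmetric part confined to an unknown subspace of dimension $r$. For $\operatorname{polylog}\kappa\le r\le\kappa$, the optimal number of gradient evaluations is $r^{1/4}\kappa^{3/4}$, up to logarithmic factors. The upper bound is global and deterministic, and improves on the order $\kappa$ of the extragradient method. The lower bound holds for randomized methods with unlimited memory, and for games whose antisymmetric part is a constant matrix. For polylogarithmic $r$, about $\kappa^{1/2}$ evaluations suffice if such a game is quadratic, or if $2r$ exact products with the antisymmetric part are available. Secant information is therefore polynomially weaker than exact symplectic information, for a reason that no linearization can detect.
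\end{abstract}

\section{Introduction}

Adversarial training, generative modelling and multi-agent learning all lead to problems in which several players minimize coupled losses. For two players with strategies $x\in\R^m$, $y\in\R^n$ and losses $f,g$, set $w=(x,y)$ and
\[
F(w)=\begin{pmatrix}\partial_xf(w)\\ \partial_yg(w)\end{pmatrix},
\qquad H(w)=DF(w)=S(w)+A(w),
\]
with $S$ symmetric and $A$ antisymmetric. If $S\succeq\mu I$ and $\|H\|\le L$, the game has a unique Nash equilibrium $w^*$, the zero of $F$. Let $\kappa=L/\mu$.

The cost of finding $w^*$ depends on the rotational part $A$. When $A=0$ the game has a potential, and the optimal number of evaluations of $F$ is of order $\sqrt\kappa$ \cite{nesterov}. For arbitrary $A$ it is of order $\kappa$, which the extragradient method attains \cite{tseng,zhang}. Symplectic Gradient Adjustment (SGA) \cite{balduzzi} counters rotation with products $A(w)v$, and these require mixed second derivatives. Vater, Foglia, Colao and Borz\`i \cite{lrsga} replaced $A$ by a secant approximation (LRSGA). Foglia, Pisani and Colao \cite{lmlrsga} then introduced a limited-memory version (LM-LRSGA), whose approximation of $A$ has small rank, and proved local linear convergence.

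This line of work rests on the expectation that gradient differences can stand in for the exact antisymmetric part. We test it in its most favourable case, where the true $A$ has small rank $r$. To our knowledge, nothing between the lower bound $\sqrt\kappa$ and the upper bound $\kappa$ was known for this case in high dimension. We close the gap, and the answer lies at neither end. Omitting logarithmic factors, the situation is as follows.

\begin{center}
\begin{tabular}{llll}
\toprule
Information & Games & Evaluations & Source\\
\midrule
$F$ and $2r$ products $Av$ & $A$ constant & at most $\sqrt\kappa$ & \cite{chenwei}, Remark~\ref{rem:known}\\
$F$ only & quadratic & at most $r\sqrt\kappa$ & Proposition~\ref{prop:quad}\\
$F$ only & $A(w)$ with fixed range & at most $r^{1/4}\kappa^{3/4}$ & Theorem~\ref{thm:upper}\\
$F$ only & $A$ constant, $r\ge\operatorname{polylog}\kappa$ & at least $r^{1/4}\kappa^{3/4}$ & Theorem~\ref{thm:lower}\\
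\bottomrule
\end{tabular}
\end{center}

The closest earlier work is that of Chen and Wei \cite{chenwei}. They accelerate equations of the form ``convex gradient plus skew matrix'', but, as in \cite{clo}, they need the two summands separately. Azizian et al.\ \cite{azizian} accelerate games locally by means of the spectrum of $H(w^*)$. The global quasi-Newton rates of Jiang and Mokhtari \cite{jiang} improve on extragradient after a number of steps that grows with the dimension. The value of transposed products for linear systems is studied in \cite{dem,hht}; by Proposition~\ref{prop:quad}, no linear example can give our separation at polylogarithmic rank. Podlipnova et al.\ \cite{podlipnova} recently proved that nonlinear coupling is harder than bilinear coupling in zero-sum games. In our hard games the zero-sum interaction is bilinear, and the difficulty is that a common convex potential conceals it.

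Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:quad} treats quadratic games. Section~\ref{sec:alg} describes the new method, which is analysed in Section~\ref{sec:upper}. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:concl} collects the consequences and the remaining questions.

\section{Preliminaries and Mathematical Framework}\label{sec:prelim}

Let $d=m+n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $c,C,C_0,C_1$ for positive absolute constants. We assume that $F\in C^1(\R^d,\R^d)$ and
\begin{equation}\label{eq:class}
S(w)\succeq\mu I,\qquad \|H(w)\|\le L\qquad\text{for all }w,\qquad \kappa=L/\mu\ge2 .
\end{equation}
The game has \emph{rotation rank at most $r$} if one subspace of dimension at most $r$ contains the range of every $A(w)$. The basic example is a common potential plus a zero-sum bilinear interaction,
\begin{equation}\label{eq:basic}
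f=\Phi(x,y)+x^\top By,\qquad g=\Phi(x,y)-x^\top By,\qquad 2\rank B\le r .
\end{equation}
Here $F(w)=\nabla\Phi(w)+Aw$ with $A$ constant.

A \emph{gradient method} knows $m,n,\mu,L,r$. It evaluates $F$ at adaptively chosen points, possibly at random, and receives no other information on the game. Its memory and arithmetic are unrestricted. An output $\hat w$ is \emph{$\varepsilon$-accurate} if $\|\hat w-w^*\|\le\varepsilon\|w^*\|$. The model includes extragradient, Broyden's method and Anderson acceleration. It also includes every iteration
\[
w_{k+1}=w_k-\eta(I-\tau\alpha_k)F(w_k)
\]
with $\alpha_k$ built from gradients, in particular LM-LRSGA with any history length.

\begin{remark}[Exact symplectic information]\label{rem:known}
For a game \eqref{eq:basic}, $2r$ products $Av$ determine $A$ almost surely. Indeed, the images of $r$ Gaussian vectors span the range of $A$; at most $r$ further products give $A$ on this range; and $A$ vanishes on its orthogonal complement. Then $\nabla\Phi(w)=F(w)-Aw$ is available. The scheme of \cite[Theorem 4.6]{chenwei} uses one value of $\nabla\Phi$ and one linear solve with a shift of $A$ per step, and satisfies
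\[
\|w_{k+1}-w^*\|^2\le2\kappa(1+\kappa^{-1/2})^{-k}\|w_0-w^*\|^2 .
\]
Thus $O(\sqrt\kappa\log(\kappa/\varepsilon))$ evaluations suffice.
\end{remark}

We will use three classical facts.
\begin{itemize}
\item[(F1)] For a log-concave probability density, every half-space containing the centroid has probability at least $1/e$ (Gr\"unbaum's inequality, see \cite{lv}).
\item[(F2)] For a centred Gaussian vector $\xi$, one has $\Pr(|\ip{a_t}{\xi}|\le b_t\text{ for all }t)\ge\prod_t\Pr(|\ip{a_t}{\xi}|\le b_t)$ \cite{sidak}.
\item[(F3)] For $0<\epsilon<1$, any $k\ge2$ vectors of norm at most $1$ can be mapped into dimension $O(\epsilon^{-2}\log k)$ so that every inner product changes by at most $\epsilon$ \cite{jl}.
\end{itemize}

\section{Spectral Analysis of Quadratic Games}\label{sec:quad}

We first check that a rotation of small rank costs little when $F$ is affine. This serves as a point of comparison and is not used in the later proofs.

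\begin{proposition}\label{prop:quad}
Let $F(w)=Hw-b$ satisfy \eqref{eq:class} with $\rank A\le r$, where $r\ge1$. For each $k\ge1$ there is a real polynomial $q$ of degree less than $k$ such that
\[
\|I-Hq(H)\|\le4\kappa^2(1+2\kappa)^re^{-k/(2\sqrt\kappa)} .
\]
Hence GMRES is $\varepsilon$-accurate after $O(\sqrt\kappa\,(r\log\kappa+\log(1/\varepsilon)))$ evaluations of $F$.
\end{proposition}

\begin{proof}
Let $\mathcal E$ be the ellipse $|z-\mu|+|z-L|=L$. Its length is at most $\pi L$, the origin lies outside it, and its distance from $\{0\}\cup[\mu,L]$ is at least $\mu/2$. Put $X(z)=I-(zI-S)^{-1}A$ and $\Delta=\det X$. The function
\[
\Delta(z)(zI-H)^{-1}=\operatorname{adj}X(z)\,(zI-S)^{-1}
\]
is holomorphic off $[\mu,L]$. On $\mathcal E$ the singular values of $X$ are at most $1+2\kappa$, and at most $r$ of them exceed $1$. Thus $\|\operatorname{adj}X\|\le(1+2\kappa)^r$ there. Also $\Delta(0)=\det(I+S^{-1/2}AS^{-1/2})\ge1$.

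Let $T(z)$ be the Chebyshev polynomial of degree $k$ evaluated at $(L+\mu-2z)/(L-\mu)$. Write $T(z)\Delta(z)/z=p(z)+O(1/z)$ at infinity, with $p$ a polynomial of degree $k-1$. Integrating $z^{-1}T(z)\Delta(z)(zI-H)^{-1}$ over a large circle and shrinking the contour gives
\[
p(H)+T(0)\Delta(0)H^{-1}=\frac1{2\pi i}\oint_{\mathcal E}\frac{T(z)\Delta(z)}{z}(zI-H)^{-1}\,dz .
\]
With $q=-p/(T(0)\Delta(0))$ we obtain $\|I-Hq(H)\|\le2\kappa^2(1+2\kappa)^r\max_{\mathcal E}|T|/T(0)$. The last ratio equals $\cosh(k\beta)/\cosh(k\alpha)$, where $\cosh\alpha=\frac{\kappa+1}{\kappa-1}$ and $\cosh\beta=\frac{\kappa}{\kappa-1}$. Since $\alpha-\beta\ge(\cosh\alpha-\cosh\beta)/\sinh\alpha=1/(2\sqrt\kappa)$, the bound follows. Finally, GMRES minimizes $\|b-Hq(H)b\|$ over such $q$, using only products $Hv=F(v)-F(0)$.
\end{proof}

\section{Acceleration with Deflation of the Rotation}\label{sec:alg}

The method works under a weaker assumption than low rank. Suppose that an unknown matrix $Q\succeq0$ and a known number $\Theta\in[\mu,\kappa L]$ satisfy
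\begin{equation}\label{eq:Q}
|\ip{A(w)a}{b}|\le\tfrac12\bigl(\|a\|_Q^2+\|b\|_Q^2\bigr)\quad\text{for all }w,a,b,\qquad \tr Q\le\Theta,
\end{equation}
where $\|a\|_Q^2=\ip{Qa}{a}$. For rotation rank at most $r\in[1,\kappa]$, we take $Q$ to be $L$ times the projector onto the rotation subspace, and $\Theta=rL$. For constant $A$ we may also take $Q=(A^\top A)^{1/2}$, so that a bound on the nuclear norm suffices. Set
\[
\lambda=\sqrt{\mu\Theta}\in[\mu,L],\qquad h=\lambda/\mu=\Theta/\lambda .
\]

We run Nesterov's iteration on a regularized problem as if $F$ were a gradient. Either it succeeds, or its trajectory exposes directions on which $Q$ is large. These directions are removed from later runs and handled by cutting planes. Drawing progress from a failed run is the ``until proven guilty'' principle of \cite{guilty}, used for matrix games in \cite{kos}. Cutting planes have been combined with acceleration when a low-dimensional block of variables is given in advance; see \cite{fomin} and its references.

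\subsection{The inner iteration}

Given a centre $z$ and a subspace $V$ with orthogonal projector $\Pi$, define $G(u)=\Pi F(z+u)+\lambda u$ for $u\in V$. Put
\[
\eta=\frac1{4L},\qquad \nu=\frac\lambda2,\qquad \theta=\sqrt{\eta\nu}\le\frac12,\qquad K=\Bigl\lceil\frac2\theta\ln\frac2{\theta^3}\Bigr\rceil .
\]

\begin{algorithm}[H]
\caption{Probe$(z,V)$}\label{alg:probe}
\begin{algorithmic}[1]
\State $s_0\gets0$, $v_0\gets0$
\For{$k=0,\dots,K-1$}
\State $u_k\gets(s_k+\theta v_k)/(1+\theta)$, \quad $G_k\gets G(u_k)$
\State $s_{k+1}\gets u_k-\eta G_k$, \quad $v_{k+1}\gets(1-\theta)v_k+\theta u_k-(\theta/\nu)G_k$
\EndFor
\State \textbf{if} $\|G_{K-1}\|\le\frac\lambda2\|u_{K-1}\|$ \textbf{then return} the point $z+u_{K-1}$
\State $a_k\gets u_k-s_K$, \quad $b_k\gets(1-\theta)(v_k-u_k)$, \quad $c_k\gets(\theta/\nu)G_k$ \quad for all $k<K$
\State $X_k\gets2a_ka_k^\top+b_kb_k^\top+c_kc_k^\top$, \quad $X\gets\sum_{k<K}(1-\theta)^{K-1-k}X_k$
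\State \textbf{return} the matrix $X/\tr X$
\end{algorithmic}
\end{algorithm}

\subsection{The outer iteration}

The outer loop is a centre-of-gravity method for a Gaussian measure. Each epoch ends with an accuracy certificate in the sense of \cite{nor}. We may assume $F(0)\ne0$.

\begin{algorithm}[H]
\caption{Acceleration with deflation}\label{alg:main}
\begin{algorithmic}[1]
\State $\hat w\gets0$, \quad $R\gets\|F(0)\|/\mu$, \quad $\Sigma\gets0$, \quad $T\gets\lceil200h\ln(4\kappa)\rceil$
\For{each of $\lceil\log_2(\kappa/\varepsilon)\rceil$ epochs}
\State $\mathcal P\gets\R^d$, \quad $\sigma\gets R/(12\sqrt h)$
\For{$t=1,\dots,T$}
\State $z_t\gets$ centroid of $\mathcal N(\hat w,\sigma^2I)$ conditioned on $\mathcal P$
\Repeat
\State $V\gets$ span of the eigenvectors of $\Sigma$ with eigenvalue at most $1$
\State call Probe$(z_t,V)$; if it returns a matrix, add this matrix to $\Sigma$
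\Until{Probe returns a point $w_t$}
\State $\mathcal P\gets\mathcal P\cap\{w:\ip{F(w_t)}{w-z_t}\le0\}$
\EndFor
\State choose a probability vector $\alpha$ minimizing $\max_{\|w-\hat w\|\le R}\sum_t\alpha_t\ip{F(w_t)}{w_t-w}$
\State $\hat w\gets\sum_t\alpha_tw_t$, \quad $R\gets R/2$
\EndFor
\State \textbf{Output:} $\hat w$
\end{algorithmic}
\end{algorithm}

\section{On the global convergence of the method}\label{sec:upper}

Throughout this section \eqref{eq:class} and \eqref{eq:Q} are in force. The first lemma shows that a failed probe always carries information about $Q$.

\begin{lemma}\label{lem:probe}
If Algorithm~\ref{alg:probe} does not return a point, then $\tr(QX)>\frac\lambda4\tr X$. In particular, $X\ne0$.
\end{lemma}

\begin{proof}
Let $\mathcal I(p,q)$ be the line integral of $G$ along the segment from $p$ to $q$, and put $\phi(u)=\mathcal I(s_K,u)$. Since $G$ is $\lambda$-strongly monotone and $2L$-Lipschitz on $V$,
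\[
\nu\|q-p\|^2\le\mathcal I(p,q)-\ip{G(p)}{q-p}\le L\|q-p\|^2 .
\]
Stokes' theorem on the triangle with vertices $s_K,p,q$ gives
\[
|\phi(q)-\phi(p)-\mathcal I(p,q)|\le\sup_w|\ip{A(w)(p-s_K)}{q-p}| .
\]
Apply these estimates with $p=u_k$ and, in turn, $q=s_{k+1},s_k,s_K$. Since $s_{k+1}-u_k=-\theta c_k$ and $(1-\theta)(s_k-u_k)=-\theta b_k$, condition \eqref{eq:Q} yields
\begin{align*}
\phi(s_{k+1})&\le\phi(u_k)-\tfrac{3\eta}4\|G_k\|^2+\tfrac\theta2\bigl(\|a_k\|_Q^2+\|c_k\|_Q^2\bigr),\\
(1-\theta)\phi(u_k)&\le(1-\theta)\phi(s_k)+\theta\ip{G_k}{b_k}+\tfrac\theta2\bigl(\|a_k\|_Q^2+\|b_k\|_Q^2\bigr),\\
\theta\phi(u_k)&\le\theta\ip{G_k}{a_k}-\theta\nu\|a_k\|^2 .
\end{align*}
Moreover, $v_{k+1}-s_K=a_k+b_k-c_k$ and $a_k+b_k=(1-\theta)(v_k-s_K)+\theta a_k$. Therefore
\[
\tfrac\nu2\|v_{k+1}-s_K\|^2\le\tfrac\nu2\bigl((1-\theta)\|v_k-s_K\|^2+\theta\|a_k\|^2-\theta\|b_k\|^2\bigr)-\theta\ip{G_k}{a_k+b_k}+\tfrac\eta2\|G_k\|^2 .
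\]
Let $\mathcal L_k=\phi(s_k)+\frac\nu2\|v_k-s_K\|^2$. Adding the four inequalities and using $\frac\eta8\|G_k\|^2=\frac\nu8\|c_k\|^2\ge\frac{\theta\nu}4\|c_k\|^2$, we obtain
\[
\mathcal L_{k+1}\le(1-\theta)\mathcal L_k-\tfrac\eta8\|G_k\|^2+\tfrac\theta2\tr\bigl((Q-\tfrac\lambda4I)X_k\bigr).
\]
We have $\mathcal L_K\ge0$ and $\mathcal L_0\le\ip{G_0}{a_0}-\frac\nu2\|a_0\|^2\le\|G_0\|^2/(2\nu)$.

Suppose that $\tr(QX)\le\frac\lambda4\tr X$. Unrolling the recursion gives
\[
\|G_{K-1}\|\le\tfrac2\theta e^{-\theta K/2}\|G_0\|\le\theta^2\|G_0\|\le\theta^2\bigl(\|G_{K-1}\|+2L\|u_{K-1}\|\bigr).
\]
Hence $\|G_{K-1}\|\le4L\theta^2\|u_{K-1}\|=\frac\lambda2\|u_{K-1}\|$, and a point is returned.
\end{proof}

\begin{corollary}\label{cor:fail}
During Algorithm~\ref{alg:main}, at most $8h$ probes return a matrix. The subspaces $V$ form a decreasing sequence, and $\dim V^\perp\le8h$.
\end{corollary}

\begin{proof}
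Both $V$ and $V^\perp$ are invariant under $\Sigma$. An update adds a positive semidefinite matrix of trace $1$ with range in $V$. It leaves $\Sigma$ unchanged on $V^\perp$ and keeps its eigenvalues on $V$ at most $2$. Thus $V^\perp$ only grows, and $\Sigma\preceq2I$ always. After $j$ updates, Lemma~\ref{lem:probe} gives $j\lambda/4\le\tr(Q\Sigma)\le2\Theta$, so $j\le8h$. Finally, $\dim V^\perp\le\tr\Sigma=j$.
\end{proof}

\begin{lemma}\label{lem:epoch}
If $\|\hat w-w^*\|\le R$ at the start of an epoch, then $\|\sum_t\alpha_tw_t-w^*\|\le R/2$.
\end{lemma}

\begin{proof}
Write $F_t=F(w_t)$. We claim that no point $w^\circ$ with $\|w^\circ-\hat w\|\le R$ satisfies
\begin{equation}\label{eq:bad}
\ip{F_t}{w_t-w^\circ}>\mu R^2/4\qquad\text{for all }t\le T .
\end{equation}
Given the claim, the minimax theorem shows that the chosen $\alpha$ has value at most $\mu R^2/4$. The lemma then follows from
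\[
\mu\Bigl\|\sum_t\alpha_tw_t-w^*\Bigr\|^2\le\mu\sum_t\alpha_t\|w_t-w^*\|^2\le\sum_t\alpha_t\ip{F_t}{w_t-w^*} .
\]

Suppose that \eqref{eq:bad} holds, and put $\beta_t=\ip{F_t}{z_t-w^\circ}$. Let $\Pi_t$ be the projector used to produce $w_t$, and let $u=w_t-z_t$. The test $\|\Pi_tF_t+\lambda u\|\le\frac\lambda2\|u\|$ implies
\[
\ip{F_t}{z_t-w_t}\ge\frac\lambda2\|u\|^2\ge\frac{2\|\Pi_tF_t\|^2}{9\lambda}.
\]
We deduce the two bounds
\begin{equation}\label{eq:margins}
\beta_t\ge\frac{2\|\Pi_tF_t\|^2}{9\lambda}+\frac{\mu R^2}4\ge\frac{R\|\Pi_tF_t\|}{3\sqrt h}=4\sigma\|\Pi_tF_t\|,
\qquad \beta_t\ge\frac{R\|F_t\|}{16\kappa^2}.
\end{equation}
If $\|F_t\|\le4\kappa LR$, the second bound follows from $\beta_t\ge\mu R^2/4$. Otherwise it follows from
\[
\beta_t\ge\ip{F_t}{w_t-w^*}-2R\|F_t\|\ge\mu\|F_t\|^2/L^2-2R\|F_t\|\ge2R\|F_t\| .
\]

Let $\Pi=\Pi_T$, so that $\|\Pi F_t\|\le\|\Pi_tF_t\|$ by Corollary~\ref{cor:fail}. Consider the symmetric set
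\[
\mathcal C=\bigl\{\xi:\ |\ip{\Pi F_t}{\xi}|\le\beta_t/2\text{ for all }t,\quad\|(I-\Pi)\xi\|\le R/(32\kappa^2)\bigr\}.
\]
By \eqref{eq:margins}, $w^\circ+\mathcal C$ is contained in the final set $\mathcal P$.

Under $\mathcal N(0,\sigma^2I)$, each of the $T$ slabs has probability at least $0.95$. The last constraint is independent of the slabs. It holds on a cube of half-side $\sigma/(8\kappa^2)$ in at most $8h$ dimensions, so it has probability at least $(16\kappa^2)^{-8h}$. Translating a symmetric set by $a$ multiplies its Gaussian measure by at least $e^{-\|a\|^2/(2\sigma^2)}$, because $\cosh\ge1$. By (F2), the measure of $\mathcal P$ under $\mathcal N(\hat w,\sigma^2I)$ is therefore at least
\[
e^{-72h}(4\kappa)^{-16h}\,0.95^T .
\]
All $F_t$ are nonzero by \eqref{eq:bad}, so (F1) bounds the same measure by $(1-1/e)^T\le0.64^T$. These bounds are incompatible for $T\ge200h\ln(4\kappa)$.
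\end{proof}

\begin{theorem}\label{thm:upper}
Under \eqref{eq:class} and \eqref{eq:Q}, for $0<\varepsilon<1$ and in every dimension, Algorithm~\ref{alg:main} returns an $\varepsilon$-accurate point after at most
\[
C\,\kappa^{1/2}(\Theta/\mu)^{1/4}\log^2\kappa\,\log(\kappa/\varepsilon)
\]
evaluations of $F$. For games of rotation rank at most $r\in[1,\kappa]$, this is $C\,r^{1/4}\kappa^{3/4}\log^2\kappa\,\log(\kappa/\varepsilon)$.
\end{theorem}

\begin{proof}
Initially $\|w^*\|\le R\le\kappa\|w^*\|$, so the accuracy follows from Lemma~\ref{lem:epoch}. By Corollary~\ref{cor:fail} there are at most $8h+T\lceil\log_2(\kappa/\varepsilon)\rceil$ probes. Each costs $K=O(\sqrt{\kappa/h}\,\log\kappa)$ evaluations, and $h=\sqrt{\Theta/\mu}$.
\end{proof}

\section{On the limits of secant information}\label{sec:lower}

Let $E_j=\spn\{e_1,\dots,e_j\}$ and $E_0=\{0\}$. As in \cite{nesterov}, we construct an operator that maps $E_j$ into $E_{j+1}$ and whose zero is spread over many coordinates. Linear operators of this kind need a rotation of large rank to be much harder than gradients. We replace such a rotation by an entrywise approximation of low rank. The error destroys monotonicity, and we restore it with a potential that has curvature in the total variation norm but reveals no new coordinate.

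Fix powers of two $s\ge1$ and $M\ge2$, and set
\[
N=sM^2,\qquad \ell=4\log_2N\ge8,\qquad \delta=\frac1{128\ell^5}.
\]
For $v\in\R^N$ let $(Dv)_i=v_{i-1}-v_i$ with $v_0=0$, so that $\|D\|\le2$. Split $\{1,\dots,N\}$ into $s$ consecutive blocks $J$ of length $M^2$, and define
\[
\|t\|_{\rm b}^2=\sum_J\Bigl(\sum_{i\in J}|t_i|\Bigr)^2\le\min\bigl\{\|t\|_1^2,\ M^2\|t\|^2\bigr\}.
\]
We write $\one$ for the all-ones vector.

\subsection{A triangular matrix with low-rank rotation}

The next lemma adapts the known fact that the greater-than matrix has polylogarithmic approximate rank \cite{alsv}.

\begin{lemma}\label{lem:linear}
There is an upper triangular $Z\in\R^{N\times N}$ such that $Z\one=0$, $\|Z\|\le8\ell^2+M^2$, $\rank(Z-Z^\top)\le C_0s\ell^{15}$, and
\[
\ip{Zv}{v}\ge\frac1\ell\|v\|_\infty^2-\ell\|Dv\|^2-\delta\|Dv\|_{\rm b}^2\qquad\text{for all }v .
\]
\end{lemma}

\begin{proof}
Consider the dyadic subintervals of $\{1,\dots,N\}$, which form at most $\ell$ levels. Let $\tau_{ik}$ be the number of them containing both $i$ and $k$, and let $\tau_I$ be the number containing the interval $I$. Define $U^0_{ik}=2\tau_{ik}$ for $i<k$, and $U^0_{ik}=0$ otherwise. If $I^-$ and $I^+$ are the left and right halves of $I$, then
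\begin{equation}\label{eq:U0}
U^0=2\sum_{|I|\ge2}\tau_I\,\one_{I^-}\one_{I^+}^\top .
\end{equation}
Let $t=Dv$. The prefix sums of $t$ are the numbers $-v_i$, and a prefix is a disjoint union of at most $\ell$ dyadic intervals. Hence
\begin{equation}\label{eq:U0form}
\ip{U^0t}{t}\ge\sum_I\ip{\one_I}{t}^2-\ell\|t\|^2\ge\frac1\ell\|v\|_\infty^2-\ell\|t\|^2 .
\end{equation}
For any family of disjoint intervals, $\sum_I\ip{\one_I}{Dv}^2\le4\|v\|^2$. Applying this to each level of \eqref{eq:U0} gives $\|D^\top U^0D\|\le8\ell^2$.

The vectors $\alpha_i=(\sqrt{\tau_I}\,\one_{I^-}(i))_I$ and $\beta_k=(\sqrt{\tau_I}\,\one_{I^+}(k))_I$ have norm at most $\ell$, and $\ip{\alpha_i}{\beta_k}=U^0_{ik}/2$. By (F3) there are vectors $\tilde\alpha_i,\tilde\beta_k$ in dimension $O(\ell^4\delta^{-2}\log N)=O(\ell^{15})$ with the same inner products up to $\delta/2$. Define an antisymmetric matrix by
\[
Y_{ik}=\begin{cases}\ip{\tilde\alpha_i}{\tilde\beta_k}-\ip{\tilde\alpha_k}{\tilde\beta_i}&\text{if $i,k$ lie in the same block},\\ \operatorname{sign}(k-i)\,\tau_{ik}&\text{otherwise}.\end{cases}
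\]
The blocks are dyadic intervals, so entries of the second kind depend only on the two blocks involved. Thus $\rank Y\le s+O(s\ell^{15})$.

Let $U$ be the strictly upper triangular part of $2Y$, and put $Z=D^\top UD$. Then $Z-Z^\top=2D^\top YD$. Since $DE_j\subset E_{j+1}$, $UE_{j+1}\subset E_j$ and $D^\top E_j\subset E_j$, the matrix $Z$ is upper triangular. Also $UD\one=-Ue_1=0$. Finally, $U-U^0$ is block diagonal and strictly upper triangular, with entries of size at most $2\delta$. Therefore
\[
|\ip{(U-U^0)t}{t}|\le\delta\|t\|_{\rm b}^2,\qquad \|D^\top(U-U^0)D\|\le8\delta M^2\le M^2 .
\]
Together with \eqref{eq:U0form}, this proves the remaining claims.
\end{proof}

\subsection{A potential that conceals the rotation}

The following lemma is the main step. It supplies the missing term $\delta\|Dv\|_{\rm b}^2$ while keeping the triangular structure.

\begin{lemma}\label{lem:mask}
There are $\rho>0$ and a convex function $\Gamma:\R^N\to\R$, with bounded and $2M^2$-Lipschitz gradient, such that the following hold for $W(p)=M^2p-\nabla\Gamma(p)$.
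\begin{enumerate}
\item[(a)] $\ip{W(p)-W(p')}{v}\ge\delta\|Dv\|_{\rm b}^2-\frac1{2\ell}\|v\|_\infty^2$, where $v=p-p'$.
\item[(b)] For $0\le j<N$: if $p_i\le\rho$ for all $i>j$, then $\nabla\Gamma(p)\in E_j$.
\item[(c)] $\|W(\one)\|_1\le1/(8\ell^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\mathcal K=\{z:1\ge z_1\ge\dots\ge z_N\ge0\}$ put $z_0=1$ and $t_i=z_{i-1}-z_i$. Define the weighted entropy
\[
\Psi(z)=\sum_{i=1}^N\Bigl(z_i+\frac1N\Bigr)\varphi(t_i)+\frac{2\ell}N\sum_{i=1}^Nz_i,
\qquad \varphi(t)=\int_0^t\ln(1+N^2a)\,da .
\]
On $[0,1]$ we have $\varphi\ge0$ and $0\le\varphi'\le\ell$. The only negative term in $\partial_i\Psi$ is $-(z_i+1/N)\varphi'(t_i)$. Hence
\begin{equation}\label{eq:psi1}
\partial_i\Psi(z)\ge\ell/N\quad\text{if }z_i=0,\qquad\text{while}\qquad\nabla\Psi(\one)=(2\ell/N)\one .
\end{equation}
With $\omega_i=(z_i+1/N)/(t_i+N^{-2})$, the Hessian is given by
\[
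\ip{\nabla^2\Psi(z)v}{v}=\sum_i\omega_i(Dv)_i^2+2\sum_i\varphi'(t_i)\,v_i(Dv)_i .
\]
Since $z$ is nonincreasing,
\[
\sum_i\frac1{1+\omega_i}\le\sum_i\frac{t_i+N^{-2}}{z_{i-1}+1/N}\le\int_0^1\frac{da}{a+1/N}+1\le\ell .
\]
The Cauchy--Schwarz inequality now gives $\sum_i(1+\omega_i)(Dv)_i^2\ge\|Dv\|_1^2/\ell$. Using $\|Dv\|^2\le2\|v\|_\infty\|Dv\|_1$, we find that on $\mathcal K$
\begin{equation}\label{eq:psi2}
\ip{\nabla^2\Psi(z)v}{v}\ge\frac{\|Dv\|_1^2}\ell-4\ell\|v\|_\infty\|Dv\|_1\ge\frac{\|Dv\|_1^2}{2\ell}-8\ell^3\|v\|_\infty^2 .
\end{equation}

We pass from $\mathcal K$ to $\R^N$ by a Moreau envelope. Let $\gamma=4\ell\delta=1/(32\ell^4)$ and
\[
\Psi_p(z)=\gamma\Psi(z)+\tfrac{M^2}2\|z\|^2-M^2\ip{p}{z},\qquad \Gamma(p)=-\min_{z\in\mathcal K}\Psi_p(z).
\]
By \eqref{eq:psi2}, $\Psi_p$ is $(M^2/2)$-strongly convex on $\mathcal K$. Its minimizer $\pi(p)$ is therefore unique and $2$-Lipschitz in $p$. The function $\Gamma$ is a maximum of affine functions, with $\nabla\Gamma=M^2\pi$. This gives the stated regularity, and $W(p)=M^2(p-\pi(p))$.

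(a) Put $u=\pi(p)-\pi(p')$ and $e=v-u$, so that $W(p)-W(p')=M^2e$. Optimality means that $\ip{\gamma\nabla\Psi(\pi(p))-W(p)}{z-\pi(p)}\ge0$ for all $z\in\mathcal K$. Adding these conditions for $p$ and $p'$, and using \eqref{eq:psi2}, we get
\[
\ip{W(p)-W(p')}{v}\ge M^2\|e\|^2+2\delta\|Du\|_1^2-\frac1{4\ell}\|u\|_\infty^2 .
\]
Now $\|Dv\|_{\rm b}^2\le2\|Du\|_1^2+8M^2\|e\|^2$ and $\|u\|_\infty^2\le2\|v\|_\infty^2+2\|e\|^2$. Since $8\delta M^2+1/(2\ell)\le M^2$, claim (a) follows.

(b) Take $\rho=\gamma\ell/(NM^2)$, and let $z$ minimize $\Psi_p$ over $\mathcal K\cap E_j$. By \eqref{eq:psi1}, $\partial_i\Psi_p(z)\ge0$ for $i>j$. Every $z'\in\mathcal K$ is the sum of a point of $\mathcal K\cap E_j$ and a nonnegative vector supported on $\{i>j\}$. Hence $\ip{\nabla\Psi_p(z)}{z'-z}\ge0$, and $\pi(p)=z\in E_j$.

(c) Since $\one\in\mathcal K$ and $\nabla\Psi_{\one}(\one)=\gamma\nabla\Psi(\one)$, strong convexity gives
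\[
\|W(\one)\|=M^2\|\one-\pi(\one)\|\le2\gamma\|\nabla\Psi(\one)\|=4\gamma\ell/\sqrt N .
\]
Thus $\|W(\one)\|_1\le4\gamma\ell=1/(8\ell^3)$.
\end{proof}

\subsection{The hard operator}

We attach $Z+W$ to every $M$-th coordinate of Nesterov's tridiagonal chain. This multiplies the length by $M$, while a rescaling of those coordinates divides the Lipschitz constant of $Z+W$ by $M$. From now on $T=NM/2$.

\begin{lemma}\label{lem:chain}
There is a $C^\infty$ operator $F_1(w)=H_0w-b-\nabla\Gamma_1(w)$ on $\R^{NM}$ with the following properties.
\begin{enumerate}
\item[(a)] $\Gamma_1$ is convex with bounded gradient, $\|H_0\|+\sup\|\nabla^2\Gamma_1\|\le3\ell^2M$, and $\rank(H_0-H_0^\top)\le C_0s\ell^{15}$.
\item[(b)] $F_1$ is $\mu_0$-strongly monotone, with $1/(32\ell NM)\le\mu_0\le1$.
\item[(c)] $b\in E_1$ and $H_0E_j\subset E_{j+1}$. For some $\rho_1>0$, $\dist(w,E_j)\le\rho_1$ implies $\nabla\Gamma_1(w)\in E_j$.
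\item[(d)] The zero $w^*$ of $F_1$ satisfies $\dist(w^*,E_T)\ge\|w^*\|/6>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta_0=1$. For $k\ge1$ let $\zeta_k=w_k/\sqrt M$ if $M$ divides $k$, and $\zeta_k=w_k$ otherwise. Define $(Pw)_i=\zeta_{iM}$, so that $\|P\|^2=1/M$. Let $\bar w$ be the point at which all $\zeta_k=1$. Then $P\bar w=\one$ and $NM\le\|\bar w\|^2\le2NM$. Put
\[
q(w)=\frac{\ell M}2\sum_{k=1}^{NM}(\zeta_{k-1}-\zeta_k)^2,\qquad \mu_0=\frac1{16\ell\|\bar w\|^2},
\]
\[
F_1(w)=\nabla q(w)+P^\top\bigl(ZPw+W(Pw)\bigr)+\mu_0w .
\]
This has the required form, with $\Gamma_1=\Gamma\circ P$ and $H_0=\nabla^2q+P^\top(Z+M^2I)P+\mu_0I$. The matrix $\nabla^2q$ is tridiagonal, so Lemmas~\ref{lem:linear} and~\ref{lem:mask}(b) give the rank bound and (c), with $\rho_1=\rho$. The sum of $\|H_0\|$ and the Lipschitz constant of $\nabla\Gamma_1$ is at most
\[
4\ell M+(8\ell^2+4M^2)/M+1\le3\ell^2M .
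\]

Let $v=P(w-w')$. Each $(Dv)_i$ is a sum of $M$ consecutive increments of $\zeta(w)-\zeta(w')$. Hence $\ip{\nabla q(w)-\nabla q(w')}{w-w'}\ge\ell\|Dv\|^2$. Adding the inequalities of Lemmas~\ref{lem:linear} and~\ref{lem:mask}(a), we obtain
\begin{equation}\label{eq:mono}
\ip{F_1(w)-F_1(w')}{w-w'}\ge\mu_0\|w-w'\|^2+\frac1{2\ell}\|P(w-w')\|_\infty^2 .
\end{equation}
This proves (b).

Now take $w=w^*$ and $w'=\bar w$ in \eqref{eq:mono}, and put $a=\|Pw^*-\one\|_\infty$. Since $F_1(\bar w)=P^\top W(\one)+\mu_0\bar w$, Lemma~\ref{lem:mask}(c) gives
\[
\mu_0\ip{w^*}{w^*-\bar w}+\frac{a^2}{2\ell}\le\frac a{8\ell^3}\le\frac{a^2}{4\ell}+\frac1{64\ell^5}.
\]
Completing the square, we get $\mu_0\|w^*-\bar w/2\|^2+a^2/(4\ell)\le1/(32\ell)$. Thus $a\le1/2$ and $\|w^*\|\le\frac54\|\bar w\|$. The $N/2$ coordinates $w^*_{iM}$ with $iM>T$ are each at least $\sqrt M/2$. Therefore
\[
\dist(w^*,E_T)\ge\sqrt{NM/8}\ge\|\bar w\|/4\ge\|w^*\|/5 .
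\]

Finally, convolve $\Gamma_1$ with an even smooth probability density supported in a ball of radius $\epsilon\le\rho/2$. This convolves $F_1$ with the same density. Properties (a)--(c) hold with $\rho_1=\rho/2$, and the zero moves by at most $3\ell^2M\epsilon/\mu_0$. For small $\epsilon$ we obtain (d).
\end{proof}

\subsection{Arbitrary randomized methods}

We next hide the coordinates by a random rotation, as in \cite{ws}. Because the rotational part is linear, a random query does leak some information on all coordinates. We drown this leak in an auxiliary symmetric block. The argument is related to the block Krylov reduction of \cite{chewi}.

\begin{lemma}\label{lem:hide}
There is a dimension, depending only on $s$ and $M$, in which the following holds. For every randomized method making at most $T$ evaluations, there is a $C^\infty$ operator on which its output is $\frac1{10}$-accurate with probability at most $\frac14$. This operator is $(\mu_0/2)$-strongly monotone and $4\ell^2M$-Lipschitz, and the antisymmetric part of its Jacobian is constant, of rank at most $C_0s\ell^{15}$.
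\end{lemma}

\begin{proof}
Fix $T+1$ distinct numbers in $[\mu_0,2\mu_0]$. Let $H'$ be diagonal, with each of them as an eigenvalue of multiplicity $k$, and let $\hat H=H_0\oplus H'$. Write points as $u=(w,w')$, and regard $b$ and $E_j$ as lying in the first factor. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
\[
F_2(u)=\hat Hu-b-\nabla\bigl[\chi(\|u\|/R)\,\Gamma_1(w)\bigr].
\]
Since $\nabla\Gamma_1$ is bounded, the Hessian of the bracket is $\chi\nabla^2\Gamma_1+O(1/R)$, uniformly in $u$ and $k$. Moreover $0\preceq\chi\nabla^2\Gamma_1\preceq\nabla^2\Gamma_1$. We can therefore fix $R\ge2\|w^*\|$, independently of $k$, so that $F_2$ has the stated monotonicity, Lipschitz and rank properties. Its zero is $u^*=(w^*,0)$.

Put $\epsilon=\min\{\rho_1,\|w^*\|/20\}/(2R)$. Call $u$ \emph{$j$-admissible} if $\dist(w,E_j)\le\epsilon\|u\|$. Considering separately $\|u\|\ge2R$ and $\|u\|<2R$, Lemma~\ref{lem:chain}(c),(d) give
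\begin{align}
u\text{ is $j$-admissible}&\ \Longrightarrow\ F_2(u)\in\hat Hu+\spn\{u\}+E_{j+1},\label{eq:adm1}\\
u\text{ is $T$-admissible}&\ \Longrightarrow\ \|u-u^*\|>\|u^*\|/10 .\label{eq:adm2}
\end{align}

Let $\xi_1,\dots,\xi_{T+1}$ be independent standard Gaussian vectors, and set
\[
\mathcal V_t=\spn\{\hat H^i\xi_j:\ 0\le i\le t,\ 1\le j\le T+1\}.
\]
The first components of the vectors spanning $\mathcal V_T$ have a joint law independent of $k$. By the law of large numbers, the Gram matrix of their second components, divided by $k$, converges in probability to $I\otimes\Omega^\top\Omega$. Here $\Omega$ is the invertible Vandermonde matrix of the $T+1$ eigenvalues. So for large $k$, with probability at least $3/4$, every $(w,w')\in\mathcal V_T$ satisfies $\|w\|\le\epsilon\|w'\|$. On this event, every point of $E_j+\mathcal V_T$ is $j$-admissible.

Run the method on $u\mapsto OF_2(O^\top u)$, where $O$ is a Haar-distributed orthogonal matrix. We may assume that it makes exactly $T$ queries $u_1,\dots,u_T$. Let $u_{T+1}$ be its output, and put $a_t=O^\top u_t$. We generate $O$ during the run, as an isometry from a subspace $\mathcal D$ onto a subspace $\mathcal D'$, both initially $\{0\}$.
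\begin{itemize}
\item If $u_t\notin\mathcal D'$, map the normalized component of $\xi_t$ orthogonal to $\mathcal D$ to the normalized component of $u_t$ orthogonal to $\mathcal D'$. This determines $a_t$.
\item If then $F_2(a_t)\notin\mathcal D$, map its normalized component orthogonal to $\mathcal D$ to a uniformly random unit vector orthogonal to $\mathcal D'$. This determines the answer to the query.
\end{itemize}
At the end we complete the isometry uniformly at random. Given its restriction to $\mathcal D$, a Haar matrix is a uniformly random isometry between the orthogonal complements. Each step thus samples from the correct conditional law.

By construction, $a_t\in\spn\{\xi_t,\ a_i,\ F_2(a_i):i<t\}$. On the above event, induction with \eqref{eq:adm1} gives $a_t\in E_{t-1}+\mathcal V_{t-1}$ for $t\le T+1$ and $F_2(a_t)\in E_t+\mathcal V_t$ for $t\le T$. By \eqref{eq:adm2}, the output is then not $\frac1{10}$-accurate. The success probability is at most $1/4$ on average over $O$, and hence for some fixed $O$.
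\end{proof}

It remains to turn these operators into two-player games and to choose the parameters.

\begin{theorem}\label{thm:lower}
Let $\kappa=L/\mu\ge2$ and $C\log^{15}\kappa\le r\le\kappa$. There are dimensions $m=n$ for which the following holds. Suppose that a randomized gradient method is $\frac1{10}$-accurate, with probability at least $\frac12$, on every game \eqref{eq:basic} with $\Phi\in C^\infty$ that satisfies \eqref{eq:class}. Then in the worst case it makes at least
\[
\frac{c\,r^{1/4}\kappa^{3/4}}{\log^6\kappa}
\]
evaluations of $F$.
\end{theorem}

\begin{proof}
Let $F_3$ be any operator with the properties in Lemma~\ref{lem:hide}. Denote its constant antisymmetric part by $B$ and its zero by $u^*$, and put $L_0=4\ell^2M$. In the orthogonal coordinates $u=(x+y)/\sqrt2$, $v=(x-y)/\sqrt2$, define
\[
F(u,v)=\bigl(F_3(u),\ 2L_0v-F_3(v)+F_3(0)\bigr).
\]
This operator is $(\mu_0/2)$-strongly monotone and $3L_0$-Lipschitz, and its zero is $(u^*,0)$. Its antisymmetric part $A$ is $B\oplus(-B)$, which in the original coordinates is the map $(x,y)\mapsto(By,-B^\top x)$. The map $F(w)-Aw$ has a symmetric Jacobian, so it is a gradient $\nabla\Phi$. Hence $F$ is the game gradient of a game \eqref{eq:basic}.

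The condition number of this game is at most $6L_0/\mu_0\le768\ell^3sM^4$, and its rotation rank is at most $2C_0s\ell^{15}$. Multiplying the losses by a constant makes the monotonicity modulus $\mu$. Any $j$ evaluations of $F$ can be simulated by $2j+1$ evaluations of $F_3$. The $u$-component of an accurate output for $F$ is accurate for $F_3$. By Lemma~\ref{lem:hide}, the method needs more than $NM/8=sM^3/8$ evaluations, provided that
\begin{equation}\label{eq:param}
768\ell^3sM^4\le\kappa,\qquad 2C_0s\ell^{15}\le r .
\end{equation}

Let $\Lambda=4\log_2\kappa$ and $C_1=\max\{2C_0,16\cdot768\}$. Take $s$ to be the largest power of two with $C_1s\Lambda^{15}\le r$; we have $s\ge1$ if $C$ is large enough. Take $M$ to be the largest power of two with $768\Lambda^3sM^4\le\kappa$. Since $r\le\kappa$, we have $M\ge2$. Also $N=sM^2\le\kappa$, so $\ell\le\Lambda$ and \eqref{eq:param} holds. Finally, up to absolute constants,
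\[
sM^3\gtrsim s^{1/4}\kappa^{3/4}\Lambda^{-9/4}\gtrsim r^{1/4}\kappa^{3/4}\Lambda^{-6}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:sep}
Let $\kappa\to\infty$, $r=\lceil C\log^{15}\kappa\rceil$ and $\varepsilon=1/10$. For games \eqref{eq:basic} satisfying \eqref{eq:class}, in unrestricted dimension, the optimal number of evaluations for a gradient method is $\kappa^{3/4+o(1)}$. In contrast, $\kappa^{1/2+o(1)}$ evaluations suffice if $2r$ products $Av$ are allowed, or if the game is quadratic.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower} with Remark~\ref{rem:known} and Proposition~\ref{prop:quad}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that the gradient complexity of strongly monotone games with rotation rank $r$ is $r^{1/4}\kappa^{3/4}$, up to logarithmic factors, for $\operatorname{polylog}\kappa\le r\le\kappa$. This has three consequences for low-rank symplectic methods: (i) an unknown low-rank rotation can be exploited globally from gradients alone, with a polynomial gain over extragradient; (ii) no secant rule, whatever its memory, can match what is possible with polylogarithmically many exact symplectic products; (iii) spectral analysis at the equilibrium cannot detect this loss, since at polylogarithmic rank the linearization of each hard game can be solved in about $\sqrt\kappa$ evaluations.

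Our results count evaluations of $F$ in high dimension. Algorithm~\ref{alg:main} uses exact centroids and is not a limited-memory method, and an inexpensive scheme with the same rate remains to be found. For constant $r$ the upper bound applies but the lower bound does not, so the optimal exponent in that case is only known to lie between $1/2$ and $3/4$.

\end{document}
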